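\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{cond}[thm]{Condition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title[A large dam with adjustable outflow]{Optimal control of a large dam with dependent input and adjustable outflow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a dam of large capacity $L$ in which emptiness and overflow are charged at rates proportional to $L$ and the cost of water depends on the level. Abramov showed that, for compound Poisson input and non-increasing water costs, there is a unique asymptotically optimal constant load. Here the load may depend on the whole past, within a band whose width is of order $1/L$ and whose position is also to be chosen. Width zero is Abramov's problem. The input may be dependent or seasonal, provided that it has a suitable martingale approximation, and only moment conditions of second order are imposed. For unimodal cost profiles we find the limit of the optimal expenses and show that two loads and one switching level attain it. The asymptotic solution is unique for width zero, and for every width if the costs are convex. For non-increasing costs it is unique except for at most countably many values of the overflow charge, and exceptions can occur at every positive scaled width. For linear costs, compound Poisson input and finite exponential moments, we also find sharp asymptotics of the optimal expenses when the width vanishes more slowly than $1/L$.
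\end{abstract}
\maketitle

\section{Introduction}

A dam holds $X(t)$ units of water at time $t$, counted from its lower level. Its upper level $L$ is a large integer. Water leaves one unit at a time, and the outflow stops while $X(t)=0$. The time needed to release a unit has distribution $B_1$ if the release starts at a level not exceeding $L$ (a \emph{normal} release), and distribution $B_2$ otherwise (an \emph{emergency} release). We choose the unit of time so that the mean inflow is $1$. The means of $B_1$ and $B_2$ are then the \emph{loads}. The distribution $B_2$ is given and has load $\rho_2<1$. The load of $B_1$ is to be chosen so as to minimize
\begin{equation}\label{J}
J=j_1Lp_1+j_2Lp_2+\sum_{i=1}^Lc_iq_i .
\end{equation}
Here $p_1$ is the long-run fraction of time when the dam is empty, $p_2$ is the fraction when $B_2$ is in use, and $q_i$ is the fraction when a normal release is in progress and $\min(X,L)=i$. The numbers $c_i$ are the water costs.

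This problem is due to Abramov. Poisson input without water costs was treated in \cite{A07}. The closest earlier result is \cite[Theorem 6.4]{A09}, a later version of which is \cite[Theorem 3.7]{A19}. It concerns compound Poisson input, non-increasing costs, and a single load $\rho_1$ used at all levels. It states that the asymptotically optimal load is unique and satisfies $L(\rho_1-1)\to C$, where $C$ may be positive, negative or zero. The proof in \cite{A09} requires third moments and, for $\rho_1<1$, exponential moments. Both \cite{A09} and \cite{A19} point out that in a realistic model $B_1$ should depend on the level, and both suggest only an approximation for that case.

We extend the theorem in two directions. First, the designer chooses a \emph{base load} $\rho_1$, and for each normal release the operator may then select any load in the band $[\rho_1,\rho_1+\Delta]$, using everything observed so far. The width $\Delta=\Delta(L)$ is given, and $\Delta=0$ is the problem of \cite{A09}. Second, the input need not have independent increments. Seasonal, Markov-modulated and compound renewal inputs are admitted, and no moments beyond the second order are needed.

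The paper answers the following questions.

\smallskip
$\bullet$ What are the least expenses, and which policy attains them?

$\bullet$ Does the solution remain unique when the load can be adjusted?
\smallskip

Let $2D$ be the sum of the variance parameters of the input and the output, and let $L\Delta\to DK<\infty$. Suppose that $c_i$ is close to $c(i/L)$, where $c$ is unimodal. (The exact conditions are in Section \ref{S21}.) Put
\begin{equation}\label{ab}
a=Dj_1,\qquad b=Dj_2\frac{\rho_2}{1-\rho_2}.
\end{equation}
By Theorem \ref{main}, the least expenses converge to the minimum over $\theta\in\mathbb R$ and $x\in[0,1]$ of
\begin{equation}\label{Jtx}
\cJ(\theta,x)=\frac{aw(0)+bw(1)+\int_0^1c(y)w(y)\,\dd y}{\int_0^1w(y)\,\dd y},
\qquad w(y)=\e^{\theta y+K\min(x,y)} .
\end{equation}
It is asymptotically optimal to take $\rho_1=1+D\theta/L$, and to use the top of the band below the level $xL$ and the bottom of the band above it. The solution is unique in the following cases:

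(i) $K=0$;

(ii) $K$ is arbitrary and $c$ is convex;

(iii) $K$ is arbitrary, $c$ is non-increasing, and $j_2$ lies outside an at most countable set.

\noindent
For every $K>0$ we give an example in which the set in (iii) is not empty. Thus uniqueness for \emph{all} non-increasing costs and all damage charges holds if and only if $K=0$. All these statements concern the limit $L\to\infty$.

The busy-period recurrences of \cite{A07,A09,A19} are not available in our setting. We use instead Gordin's martingale approximation \cite{Gordin} for the input, and a decomposition of the output in the manner of Daley and Miyazawa \cite{DM}. Limits are identified through test functions, as in the occupation measure method \cite{BGL,Kushner} and the method of the basic adjoint relationship \cite{BDM}. Kobayashi, Miyazawa and Sakuma \cite{KMS} recently applied the latter to a queue with an unlimited buffer, renewal input, third moments and prescribed state-dependent speeds. Diffusion control of dams goes back to Bather \cite{Bather}. For a band in a \emph{fixed} position, our limit problem is a drift control problem of the kind solved by Ata, Harrison and Shepp \cite{AHS}, and Proposition \ref{fixed} is the usual verification argument. The main new points are the limit theorem for the dam under the conditions above, and the analysis of uniqueness when the position of the band is optimized as well.

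Section \ref{S2} states the conditions and introduces a corrected water level. Section \ref{S3} describes the limits of $p_1$, $p_2$ and $q_i$ under arbitrary policies. Section \ref{S4} studies the limiting objective function, and Section \ref{S5} solves the control problem. Section \ref{S6} treats linear costs, including bands much wider than $1/L$.

\section{Methodology of analysis}\label{S2}

\subsection{The input, the output and the costs}\label{S21}

Let $N(t)$ be the inflow during $(0,t]$. It is non-decreasing, right-continuous and integer-valued, with $N(0)=0$. It is adapted to a filtration $(\mathcal F_t)$ satisfying the usual conditions.

\begin{cond}\label{CI}
We have $N(t)=t+M(t)+R(t)-R(0)$, where $M$ is a c\`adl\`ag martingale with $M(0)=0$ and $R$ is adapted. The families $\{R(t)\}_{t\ge0}$ and $\{[M]_{t+1}-[M]_t\}_{t\ge0}$ are uniformly integrable, $[M]$ being the quadratic variation. For some constant $\sigma_0^2$,
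\begin{equation}\label{erg}
\lim_{T\to\infty}\sup_{t\ge0}\E\left|\frac{[M]_{t+T}-[M]_t}{T}-\sigma_0^2\right|=0 .
\end{equation}
\end{cond}

This holds in particular when $M$ is square integrable with stationary ergodic increments and $R$ is stationary and integrable. In the following examples the batches are independent copies of a variable $\varsigma$ with $\E\varsigma^2<\infty$, independent of the arrival epochs.
\begin{itemize}
\item For compound Poisson input, $R=0$ and $\sigma_0^2=\E\varsigma^2/\E\varsigma$.
\item For Poisson epochs with a bounded periodic intensity $\lambda(s)$, take $R(t)=\int_0^t(\lambda(s)\E\varsigma-1)\,\dd s$.
\item For an intensity modulated by a finite irreducible Markov chain, $R$ is the function of the current state given by Poisson's equation.
\item For stationary renewal epochs whose spacings have finite variance, let $R(t)$ be the time to the next arrival, and include it in $\mathcal F_t$. At an arrival, $M$ jumps by the batch size minus the next spacing.
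\end{itemize}

\begin{cond}\label{CO}
The available loads form an interval $I=[\rho_-,\rho_+]$ with $0<\rho_-<1<\rho_+$. For $\rho\in I$, the distribution $B_1(\cdot,\rho,L)$ is concentrated on $(0,\infty)$, has mean $\rho$, and is measurable in $\rho$. The function $x^2$ is uniformly integrable with respect to this family. The variance of $B_1(\cdot,\rho,L)$ tends to $\sigma_1^2$ as $\rho\to1$ and $L\to\infty$, and
\[
D=(\sigma_0^2+\sigma_1^2)/2>0 .
\]
The distribution $B_2$ is concentrated on $(0,\infty)$ and has mean $\rho_2<1$.
\end{cond}

For compound Poisson input, $D$ is the constant
$[\widetilde\rho_{1,2}(\E\varsigma)^3+\E\varsigma^2-\E\varsigma]/(2\E\varsigma)$ of \cite{A09}.

\begin{cond}\label{CC}
We have $j_1,j_2>0$, and the costs $c_i=c_i(L)$ are nonnegative and uniformly bounded. There is a bounded function $c\ge0$ on $(0,1)$ such that $c_i(L)\to c(y)$ whenever $i/L$ tends to a continuity point $y$ of $c$. This function is \emph{unimodal}: for some $y^\circ\in[0,1]$ it is non-increasing on $(0,y^\circ)$ and non-decreasing on $(y^\circ,1)$.
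\end{cond}

For the non-increasing costs of \cite{A09}, such a profile exists as soon as the limiting water costs used there exist. This follows from Helly's theorem and the uniqueness theorem for Laplace transforms.

We now define the policies. Let $U_1,U_2,\dots$ be independent uniform variables, independent of $\mathcal F_\infty$. The dam starts empty, and $X(t)$ is $N(t)$ minus the number of completed releases. The $k$th release starts at time $t_k$, as soon as the previous one is finished and $X\ge1$. If $X(t_k)\le L$, the operator selects a load $m_k$, using the information at time $t_k$ in the filtration $\mathcal F_t\vee\sigma(U_1,\dots,U_{k-1})$. Otherwise we put $m_k=\rho_2$. The duration $\xi_k$ is the $U_k$-quantile of $B_1(\cdot,m_k,L)$ or of $B_2$, respectively. Randomization can be included in $\mathcal F_0$. Note that $t_k$, $m_k$, the type of the release and the whole history before $t_k$ are measurable with respect to
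\[
\mathcal H_k=\mathcal F_\infty\vee\sigma(U_1,\dots,U_{k-1}).
\]
A \emph{policy of width $\Delta$} consists of a nonrandom base load $\rho_1\in I$ and a rule of this kind with values in $I\cap[\rho_1,\rho_1+\Delta]$.

Let $\chi_0(s)$, $\chi_1(s)$ and $\chi_2(s)$ be the indicators of a normal release, of an empty dam and of an emergency release at time $s$. Let $\rho(s)$ be the load of the release in progress. For a horizon $t$ write
\[
\av{\Psi}=\frac1t\,\E\int_0^t\Psi(s)\,\dd s .
\]
From now on $p_1=\av{\chi_1}$, $p_2=\av{\chi_2}$ and $q_i=\av{\chi_0\ind\{X\wedge L=i\}}$, and $J_t$ is the right-hand side of \eqref{J}. The expenses of a policy are $J=\limsup_{t\to\infty}J_t$. Their infimum over the policies of width $\Delta$ is $J^*(L,\Delta)$. A sequence of policies is \emph{asymptotically optimal} if $J-J^*(L,\Delta)\to0$.

Conditions \ref{CI}--\ref{CC} are assumed throughout. The letter $A$ denotes positive constants that do not depend on $L$, on the time or on the policy.

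\subsection{The corrected level and its characteristics}

Give the $k$th release the weight
\[
S_k=\frac{\xi_k}{m_k}\ \text{ if it is normal},\qquad
S_k=\frac{\xi_k\wedge1}{\int(x\wedge1)\,\dd B_2(x)}\ \text{ otherwise}.
\]
Then $\E(S_k\mid\mathcal H_k)=1$, and the conditional laws of $S_k^2$ form a uniformly integrable family. The truncation is the reason why $B_2$ needs only a first moment.

For $s\in[t_k,t_k+\xi_k)$ put $\mu(s)=S_k/\xi_k$ and $W(s)=S_k-\mu(s)(s-t_k)$. Put $\mu=W=0$ when the dam is empty. Note that $0\le\mu\le A$. The \emph{corrected level} is
\begin{equation}\label{Zdef}
Z=(X-1)^++W-R .
\end{equation}
Since $(X(t)-1)^+$ equals $N(t)$ minus the number of releases started by time $t$, we have
\begin{equation}\label{Z}
Z(t)=Z(0)+M(t)+\sum_{t_k\le t}(S_k-1)+\int_0^t(1-\mu(s))\,\dd s .
\end{equation}
Let $\omega(s,T)$ be the oscillation of $Z$ on $[s,s+T]$.

\begin{lem}\label{basic}
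For every policy the following statements hold.

{\rm(a)} The mean number of releases starting in $(s,s+T]$ is at most $A(1+T)$, and $\E\omega(s,T)\le A(1+T)$.

{\rm(b)} $\E\sum_{t_k\le t}\xi_k\ind\{\xi_k>T\}\le\epsilon(T)(1+t)$, where $\epsilon(T)\to0$ as $T\to\infty$, uniformly in $L$ and in the policy. Consequently $\E\max_{t_k\le t}\xi_k=o(t)$.

{\rm(c)} For fixed $L$, we have $\E X(t)=o(t)$ and $\E|Z(t)|=o(t)$.
\end{lem}

\begin{proof}
The conditional laws of $\xi_k$ are uniformly integrable, and their means are bounded away from zero. Hence $\E(\xi_k\wedge1\mid\mathcal H_k)\ge1/A$. The sum of $\xi_k\wedge1$ over $t_k\in(s,s+T]$ is at most $T+1$, and taking expectations gives the first bound in (a). The second follows from \eqref{Z}, Doob's inequality and $\E(|S_k-1|\mid\mathcal H_k)\le2$. Statement (b) follows from (a) by conditioning on $\mathcal H_k$.

To prove (c), let $\Pi$ be the renewal counting process formed by the successive emergency durations, continued by independent copies if there are only finitely many. Put
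\[
d(t)=\sup_{s\le t}|N(s)-s|+\sup_{s\le t}|\Pi(s)-s/\rho_2| .
\]
Both processes are monotone and satisfy the law of large numbers in $L^1$, so $\E d(t)=o(t)$. If an emergency release is in progress at time $t$, let $\tau$ be the beginning of the current uninterrupted run of such releases. Otherwise let $\tau=t$. Either $\tau$ belongs to the closed time interval of a normal release, or the dam is empty at or just before $\tau$. In both cases
\[
X(\tau)\le L+\max_{t_k\le t}\xi_k+2d(t).
\]
Also $X(t)-X(\tau)\le(1-1/\rho_2)(t-\tau)+2d(t)\le2d(t)$. Thus $\E X(t)=o(t)$. The claim for $Z$ follows, because $W(t)\le A\max_{t_k\le t}\xi_k$ and $\E|R(t)|\le A$.
\end{proof}

Suppose that a policy is given for each $L$. We call the horizons $t=t(L)$ \emph{long} if
\begin{equation}\label{long}
1+\E|Z(t)|+\E\max_{t_k\le t}\xi_k\le t/L^2 .
\end{equation}
By Lemma \ref{basic}, this holds for all sufficiently large $t$.

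\begin{lem}\label{slow}
For $s\in[t_k,t_k+\xi_k)$ put
\[
\zeta(s)=|Z(s)-Z(t_k-)|+|Z(s)-X(s)|+|X(s)-X(t_k)|,
\]
and put $\zeta=0$ when the dam is empty. For long horizons, $\av{1\wedge(\zeta/L)}\to0$ as $L\to\infty$.
\end{lem}

\begin{proof}
The releases longer than $T$ contribute at most $2\epsilon(T)$. During any other release, with $s'=(s-T-1)^+$,
\[
\zeta(s)\le\omega(s',T+1)+1+AT+|R(s)|+N(s)-N(s').
\]
The mean of the right-hand side is at most $A(1+T)$. Let $L\to\infty$ and then $T\to\infty$.
\end{proof}

\section{Asymptotic theorems for the probabilities $p_1$, $p_2$ and $q_i$}\label{S3}

In this section the policies are arbitrary, the horizons are long, and $L\to\infty$.

\subsection{A balance relation}

Let $f\in C^2(\mathbb R)$ have a derivative with compact support. Put $\phi(s)=f'(Z(s-)/L)$ and
\begin{gather*}
\Gamma=\frac1{2t}\,\E\bigg[\int_0^t\phi\,\dd[M]+\sum_{t_k\le t}\phi(t_k)(S_k-1)^2\bigg],\\
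P_1=Lp_1,\qquad P_2=\frac{1-\rho_2}{\rho_2}Lp_2,\qquad
\epsilon_f=\sup_{y\ge1}|f(y)-f(1)| .
\end{gather*}
Constants that may depend on $f$ are denoted by $A_f$. Condition \ref{CI} and Lemma \ref{basic}(a) give $|\Gamma|\le A_f$.

\begin{lem}\label{balance}
We have
\begin{multline}\label{bal}
\left|P_1f(0)-P_2f(1)+\av{\chi_0f(Z/L)\frac{L(\rho-1)}{\rho}}+\Gamma\right|\\
\le A\epsilon_fP_2+A_f\av{|R|(\chi_1+\chi_2)}+o(1).
\end{multline}
\end{lem}

\begin{proof}
Apply It\^o's formula to $F(Z)$, where $F(z)=L\int_0^zf(y/L)\,\dd y$. We work in the filtration $\mathcal F_t\vee\sigma(U_1,U_2,\dots)$, in which $M$ is still a square integrable martingale. The integral of $F'(Z(s-))$ with respect to $M$ has mean zero. The sums
\[
\sum_{t_k\le t}F'(Z(t_k-))(S_k-1),\qquad
\sum_{t_k\le t}\phi(t_k)\,[M(t_k)-M(t_k-)]\,(S_k-1)
\]
are absolutely integrable, the second by the Cauchy--Schwarz inequality. Conditioning on $\mathcal H_k$ shows that they have mean zero too.

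A jump of $Z$ of size $z$ leaves a remainder in the second order Taylor formula of at most $A_f\psi(z)$, where $\psi(z)=z^2(1\wedge|z|/L)$. We have $\psi(z+z')\le8\psi(z)+8\psi(z')$. The sum of $\psi$ over the jumps of $M$ in $(j,j+1]$ is at most $\psi(([M]_{j+1}-[M]_j)^{1/2})$. By uniform integrability, the mean of this variable and $\E(\psi(S_k-1)\mid\mathcal H_k)$ tend to zero uniformly in $j$ and $k$. So the remainders have total mean $o(t)$. By \eqref{long}, $\E|F(Z(t))-F(Z(0))|=o(t)$. Therefore
\begin{equation}\label{ito}
L\av{f(Z/L)(1-\mu)}+\Gamma\to0 .
\end{equation}

We split the average in \eqref{ito} according to the state of the dam. During normal releases $1-\mu=(\rho-1)/\rho$. When the dam is empty, $\mu=0$ and $Z=-R$, so $L|f(Z/L)-f(0)|\le A_f|R|$. During emergency releases $Z\ge L-R$ by \eqref{Zdef}, so $L|f(Z/L)-f(1)|\le L\epsilon_f+A_f|R|$.

Finally, let $n_2$ be the mean number of emergency releases started by time $t$. The integral of $1-\mu$ over one of them is $\xi_k-S_k$, which has conditional mean $\rho_2-1$. Using \eqref{long} for the unfinished release, we get
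\begin{equation}\label{n2}
p_2=\rho_2n_2/t+O(L^{-2}),\qquad
\av{\chi_2(1-\mu)}=(\rho_2-1)n_2/t+O(L^{-2}).
\end{equation}
Hence $L\av{\chi_2(1-\mu)}=-P_2+o(1)$, and \eqref{bal} follows.
\end{proof}

\begin{lem}\label{var}
If $p_1+p_2\to0$ and the normal loads tend to $1$ uniformly, then $\Gamma-D\av{\phi}\to0$.
\end{lem}

\begin{proof}
Fix an integer $T$, and let $Q_j$ be the increment of $[M]$ on $(jT,(j+1)T]$. Comparing $\phi$ with $f'(Z(jT)/L)$, we see that the integral of $\phi$ with respect to $\dd[M]_s-\sigma_0^2\,\dd s$ over this block is bounded in absolute value by
\[
A_f|Q_j-\sigma_0^2T|+A_f(Q_j+\sigma_0^2T)\big(1\wedge\omega(jT,T)/L\big).
\]
The $Q_j$ are uniformly integrable. By Lemma \ref{basic}(a), the mean of the second term therefore tends to zero as $L\to\infty$, uniformly in $j$. The last, incomplete block has bounded mean. Summing over the blocks and then letting $T\to\infty$, we obtain from \eqref{erg}
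\[
t^{-1}\E\int_0^t\phi\,\dd[M]-\sigma_0^2\av\phi\to0 .
\]

For normal releases, $\E((S_k-1)^2\mid\mathcal H_k)=\sigma_1^2\E(\xi_k\mid\mathcal H_k)+o(1)$ uniformly. For emergency releases both conditional expectations are bounded, and $n_2=o(t)$ by \eqref{n2}. Thus
\[
\frac1t\,\E\sum_{t_k\le t}\phi(t_k)(S_k-1)^2
=\frac{\sigma_1^2}{t}\,\E\sum_{t_k\le t}\phi(t_k)\xi_k+o(1)
=\sigma_1^2\av\phi+o(1).
\]
The last step uses Lemma \ref{slow}, \eqref{long} and $p_1\to0$.
\end{proof}

\subsection{The limits for bands of width $O(1/L)$}

For a bounded measurable function $u$ on $[0,1]$, let $\pi_u$ be the probability density on $[0,1]$ proportional to $\exp\int_0^yu$. Put
\[
\cJ[u]=a\pi_u(0)+b\pi_u(1)+\int_0^1c\,\pi_u ,
\]
with $a$ and $b$ as in \eqref{ab}. The joint distribution $\eta_L$ of the scaled level and the scaled load is defined by
\[
\int h\,\dd\eta_L=\av{\chi_0\,h\Big(\frac{X\wedge L}{L},\frac{L(\rho-1)}{D}\Big)} .
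\]

\begin{thm}\label{limit}
Let the policies have width $\Delta$, where $L\Delta\to DK<\infty$. Then $J_t$ is bounded if and only if $L(\rho_1-1)$ is bounded. In that case every subsequence contains a further subsequence along which $L(\rho_1-1)\to D\theta$ for some $\theta$, and $\eta_L$ converges weakly to a probability measure $\eta(\dd y,\dd z)$ on $[0,1]\times[\theta,\theta+K]$. Let $u(y)\in[\theta,\theta+K]$ be the conditional mean of $z$ given $y$ under $\eta$. Then the first marginal of $\eta$ has density $\pi_u$, and along that subsequence
\[
Lp_1\to D\pi_u(0),\qquad Lp_2\to\frac{D\rho_2}{1-\rho_2}\pi_u(1),\qquad J_t\to\cJ[u].
\]
\end{thm}

\begin{proof}
If $J_t$ is bounded, so are $P_1$ and $P_2$, and $\av{\chi_0}\to1$. By \eqref{bal} with $f=1$, the average $\av{\chi_0L(\rho-1)/\rho}$ is bounded. All the loads are within $O(1/L)$ of $\rho_1$, so $L(\rho_1-1)$ is bounded. Conversely, let $L(\rho_1-1)$ be bounded. Take $f$ with $f(0)=1$ and $f=-1$ on $[1,\infty)$. Then $\epsilon_f=0$, and \eqref{bal} shows that $P_1+P_2$, and hence $J_t$, is bounded.

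By compactness, choose a subsequence along which $L(\rho_1-1)$, $\eta_L$, $P_1$ and $P_2$ converge. Denote the last two limits by $\bar P_1$ and $\bar P_2$, and the first marginal of $\eta$ by $\nu$. Since $p_1+p_2\to0$ and $R$ is uniformly integrable, $\av{|R|(\chi_1+\chi_2)}\to0$. During a normal release $|Z-X\wedge L|\le\zeta$. Hence Lemmas \ref{slow}, \ref{balance} and \ref{var} give
\begin{equation}\label{bar}
\left|\bar P_1f(0)-\bar P_2f(1)+D\int(uf+f')\,\dd\nu\right|\le A\epsilon_f\bar P_2 .
\end{equation}
The left-hand side depends only on the restriction of $f$ to $[0,1]$. Every $f\in C^2[0,1]$ has admissible extensions with arbitrarily small $\epsilon_f$, so the left-hand side is zero.

Take $f(y)=-\int_y^1h$ with $h\in C^1[0,1]$. By Fubini's theorem,
\[
\int h\,\dd\nu=\int_0^1h(y)\Big[\bar P_1/D+\int_{[0,y]}u\,\dd\nu\Big]\dd y .
\]
So $\nu$ has a density $\pi$, and $\pi(y)=\bar P_1/D+\int_0^yu\pi$. It follows that $\pi=\pi_u$ and $\bar P_1=D\pi_u(0)$. Taking $f=1$ in \eqref{bar} gives $\bar P_2=D\pi_u(1)$.

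The function $c$ has at most countably many discontinuities, and $\nu$ has no atoms. Condition \ref{CC} and the extended continuous mapping theorem therefore give $\sum c_iq_i\to\int c\pi_u$.
\end{proof}

For $K=0$ the theorem gives $Lp_1\to D\theta/(\e^\theta-1)$. For $\theta\ge0$ this agrees with \cite[Theorems 3.9 and 3.10]{A09}. For $L(1-\rho_1)\to C>0$ the limit is $C/(1-\e^{-C/D})$. It should replace the value $C\e^{D/C}$ given by \cite[Theorem 3.12]{A09}, which is unbounded as $C\to0$. We use no result of \cite{A09} in our proofs.

\section{Objective function}\label{S4}

In this section $K\ge0$ is fixed, and integrals without limits are over $(0,1)$. The function \eqref{Jtx} is $\cJ(\theta,x)=\cJ[\theta+K\ind_{[0,x)}]$. Put
\[
g(\theta)=\min_{0\le x\le1}\cJ(\theta,x),\qquad G(K)=\inf_\theta g(\theta).
\]
The function $g$ is continuous. If $\theta\le u\le\theta+K$, then $\pi_u(1)-\pi_u(0)=\int u\pi_u$ lies in $[\theta,\theta+K]$. Hence $g(\theta)\to\infty$ as $|\theta|\to\infty$, and the infimum $G(K)$ is attained.

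\subsection{The case of a fixed band}

\begin{prop}\label{fixed}
For every $\theta$ there are a point $x=x(\theta)\in(0,1)$ and a Lipschitz function $v$, negative on $[0,x)$ and positive on $(x,1]$, such that
\begin{equation}\label{hjb}
v'+u_\theta v=g(\theta)-c\ \text{ a.e.},\qquad v(0)=-a,\qquad v(1)=b,
\end{equation}
where $u_\theta=\theta+K\ind_{[0,x)}$. We have $c<g(\theta)$ almost everywhere in a neighbourhood of $x$. For every bounded measurable $u$,
\begin{equation}\label{ver}
\cJ[u]=g(\theta)+\int(u-u_\theta)\,v\,\pi_u .
\end{equation}
In particular, $u_\theta$ is the only minimizer of $\cJ[u]$ under the constraint $\theta\le u\le\theta+K$, up to null sets.
\end{prop}

\begin{proof}
For a real number $g$, let $v$ solve $v'+\theta v+K\min(v,0)=g-c$ with $v(0)=-a$. The equation is Lipschitz in $v$, so the solution exists and depends continuously on $g$. Put $\hat u=\theta+K\ind\{v<0\}$, $w(y)=\exp\int_0^y\hat u$ and $V=vw$. Then $V'=(g-c)w$. The function $w$ lies between positive constants that do not depend on $g$, so $v(1)\to\pm\infty$ as $g\to\pm\infty$. Choose $g$ so that $v(1)=b$.

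Since $c$ is unimodal and $V(1)>V(0)$, the set $\{c<g\}$ coincides, up to finitely many points, with a nonempty interval $(y_1,y_2)$. We have $V\le V(0)<0$ on $[0,y_1]$ and $V\ge V(1)>0$ on $[y_2,1]$, and $V$ increases strictly in between. So $v$ has a single zero $x\in(y_1,y_2)$, and $\hat u=u_\theta$.

Integrating $(v\pi_u)'=[g-c+(u-u_\theta)v]\pi_u$ gives \eqref{ver} with $g$ in place of $g(\theta)$. If $\theta\le u\le\theta+K$, then $(u-u_\theta)v=|u-u_\theta||v|$. This proves the last assertion and shows that $g=g(\theta)$.
\end{proof}

\subsection{The case of a moving band}

Fix $\theta$, let $x$ and $v$ be as in Proposition \ref{fixed}, and let $w$ be any positive multiple of $\pi_{u_\theta}$. Put
\[
\gamma(y)=g(\theta)-c(y),\qquad V=vw,\qquad Y(y)=\int_y^1V .
\]
Then $V'=\gamma w$ and $V(x)=0$, so
\begin{equation}\label{id12}
\int_0^x\gamma w=aw(0),\qquad \int_x^1\gamma w=bw(1).
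\end{equation}

\begin{prop}\label{second}
The function $g$ is differentiable, and $g'(\theta)=Y(0)/\int w$. Suppose that $g'(\theta)=0$. Then $0<Y\le Y(x)$ on $(0,1)$, and
\begin{equation}\label{id3}
Y(x)=\int_0^xy\,\gamma w\,\dd y=\int_x^1(1-y)\,\gamma w\,\dd y .
\end{equation}
If $K=0$, then $\theta$ is a strict local minimum of $g$. If $K>0$ and $c$ is continuous at $x$, then $\theta$ is a strict local minimum when
\begin{equation}\label{crit}
KY(x)^2<2\gamma(x)w(x)\int Y ,
\end{equation}
and it is not a local minimum when the opposite strict inequality holds.
\end{prop}

\begin{proof}
For small $s$ and $r$ let $h(y)=\exp\{sy+K\min(x+r,y)-K\min(x,y)\}$. By \eqref{ver},
\begin{equation}\label{diff}
[\cJ(\theta+s,x+r)-g(\theta)]\int wh=s\int Vh+K\int_x^{x+r}Vh .
\end{equation}
The last term is nonnegative for either sign of $r$. We have $g(\theta+s)=\cJ(\theta+s,x+r(s))$ with $r(s)\to0$ as $s\to0$. Indeed, for $K>0$ the point $x(\theta)$ is the unique minimizer of a jointly continuous function on a compact set, and for $K=0$ we may take $r(s)=0$. Using \eqref{diff} with $r=0$ for an upper bound and with $r=r(s)$ for a lower bound, we get $g(\theta+s)-g(\theta)=sY(0)/\int w+o(s)$.

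Suppose that $Y(0)=0$. Since $Y(1)=0$ and $Y'=-V$, the function $Y$ increases strictly on $[0,x]$ and decreases strictly on $[x,1]$. Also $Y(x)=-\int_0^xV=\int_x^1V$, which gives \eqref{id3} by Fubini's theorem.

Outside the interval between $x$ and $x+r$ we have
\[
h(y)=1+sy+Kr\ind\{y>x\}+O(s^2+r^2),
\]
and $h=1+O(|s|+|r|)$ everywhere. Moreover $\int yV\,\dd y=\int Y$. If $K=0$, the right-hand side of \eqref{diff} is therefore $s^2\int Y+o(s^2)$, which is positive for small $s\ne0$. If $K>0$ and $c$ is continuous at $x$, it is
\[
s^2\int Y+KsrY(x)+\tfrac12K\gamma(x)w(x)r^2+o(s^2+r^2).
\]
This quadratic form is positive definite under \eqref{crit}, and it takes negative values under the opposite strict inequality. In the first case put $r=r(s)$. In the second let $(s,r)$ tend to zero along a ray on which the form is negative.
\end{proof}

\section{A solution to the control problem and its properties}\label{S5}

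We first determine when $g$ has only one minimum point. The notation is that of Proposition \ref{second}.

\begin{lem}\label{convex}
If $K=0$, or if $c$ is convex, then $g'$ has exactly one zero.
\end{lem}

\begin{proof}
It suffices to show that every zero of $g'$ is a strict local minimum. Indeed, between two strict local minima there would be a local maximum. For $K=0$ the claim is part of Proposition \ref{second}.

Let $K>0$, let $c$ be convex, and let $g'(\theta)=0$. Then $c$ is continuous and $\gamma(x)>0$. Normalize $w$ by $\gamma(x)w(x)=1$. Since $\gamma$ is concave, there is a real $\kappa$ such that
\[
\gamma(y)\le\gamma(x)[1+\kappa(y-x)]\le\gamma(x)\e^{\kappa(y-x)},\qquad 0<y<1 .
\]
Put $\alpha=\theta+K+\kappa$ and $\beta=-\theta-\kappa$, so that $\alpha+\beta=K$. Then $V'(y)\le\e^{-\alpha(x-y)}$ for $y<x$, and $V'(y)\le\e^{-\beta(y-x)}$ for $y>x$. Integrating from $x$ gives
\[
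\alpha|V|<1\ \text{ on }[0,x],\qquad \beta|V|<1\ \text{ on }[x,1].
\]
(Each inequality is trivial if its coefficient is not positive.) As $Y(0)=Y(1)=0$, we have $Y(x)^2=2\int_0^xY|V|=2\int_x^1Y|V|$. Hence
\[
KY(x)^2=2\int_0^xY\alpha|V|+2\int_x^1Y\beta|V|<2\int Y .
\]
This is \eqref{crit}.
\end{proof}

For costs that are only monotone, we show that different solutions must have different overflow probabilities.

\begin{lem}\label{mono}
Let $K>0$ and let $c$ be non-increasing. If $\theta_1<\theta_2$ both minimize $g$, then the corresponding densities satisfy $\pi_1(1)>\pi_2(1)$. Consequently, for fixed $a$, $c$ and $K$, the minimum point of $g$ is unique for all but at most countably many $b>0$.
\end{lem}

\begin{proof}
The non-decreasing function $\gamma=G(K)-c$ is the same for both solutions. Put $y_0=\inf\{y:\gamma(y)>0\}$ and $x_i=x(\theta_i)$, so that $x_i>y_0$. Let
\[
r_i(y)=\e^{-\theta_i(1-y)}\ind\{y>x_i\},\qquad
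l_i(y)=k_i\e^{(\theta_i+K)y}\ind\{y<x_i\},
\]
where $k_i>0$ is chosen so that $\int_{y_0}^1\gamma l_i=1$. By \eqref{id3},
\begin{equation}\label{inv}
\frac1{\pi_i(1)}=\int r_i+\frac{\int l_i}{\int y\gamma l_i\,\dd y}\int(1-y)\gamma r_i\,\dd y ,
\end{equation}
and all four integrals are positive. We compare them for $i=1$ and $i=2$.

By \eqref{id12}, $\int\gamma r_1=\int\gamma r_2=b$. This forces $x_2<x_1$, since otherwise $r_1\ge r_2$ with strict inequality on $(x_1,1)$. So $d=r_1-r_2$ vanishes on $(0,x_2)$, is negative on $(x_2,x_1)$, and is positive on $(x_1,1)$. As $\gamma$ is non-decreasing and $\int\gamma d=0$,
\begin{equation}\label{right}
\gamma(x_1)\int d\le\int\gamma d=0,\qquad
\int(1-y)\gamma d\,\dd y=\int(x_1-y)\gamma d\,\dd y<0 .
\end{equation}

Now let $d=l_1-l_2$. By \eqref{id12} and the choice of $k_i$,
\begin{equation}\label{left}
\int_{y_0}^1\gamma d=0,\qquad ad(0)+\int_0^{y_0}|\gamma|d=0 .
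\end{equation}
The second relation shows that $d$, which is continuous on $[0,x_2)$, vanishes at some $z\in[0,y_0]$. The ratio $l_1/l_2$ decreases strictly on $[0,x_2)$. Hence $d>0$ on $[0,z)$, $d<0$ on $(z,x_2)$, and $d\ge0$ on $(x_2,1)$.

On $(y_0,1)$, the argument used for \eqref{right}, with $x_2$ in place of $x_1$, gives $\int_{y_0}^1d\le0$ and $\int_{y_0}^1y\gamma d\,\dd y\ge0$. On $(0,y_0)$ we have $(y-z)\gamma d\ge0$, so by \eqref{left}
\[
\int_0^{y_0}y\gamma d\,\dd y\ge z\,a\,d(0)\ge0 .
\]
Also $\int_0^{y_0}d\le0$. This is clear if $z=0$. If $z>0$, it follows from
\[
|\gamma(z-)|\int_0^{y_0}d\le\int_0^{y_0}|\gamma|d=-ad(0)<0,
\]
where we used that $|\gamma|$ is non-increasing on $(0,y_0)$. Thus $\int l_1\le\int l_2$ and $\int y\gamma l_1\,\dd y\ge\int y\gamma l_2\,\dd y$. Together with \eqref{right} and \eqref{inv}, this gives $\pi_1(1)>\pi_2(1)$.

As a function of $b$, the value $G(K)$ is an infimum of affine functions, so it is concave. For every minimizer, $\pi(1)$ is a supergradient of this function. Two minimizers can therefore exist only where it is not differentiable, and there are at most countably many such points.
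\end{proof}

The exceptional values in Lemma \ref{mono} cannot be excluded, however small $K$ is.

\begin{lem}\label{two}
Let $K>0$ and $c=c_0+\ind_{(0,1/2)}$, where $c_0\ge0$. There are $a,b>0$ for which $g$ has at least two minimum points.
\end{lem}

\begin{proof}
The constant $c_0$ only shifts $g$, so let $c_0=0$. Take $n>K$, large in terms of $K$, and put
\[
b=(\e^{n/2}-1)/n+\e^{n/4}.
\]
We claim that $\theta=-n$ does not minimize $g$ for any $a>0$. Suppose that it does. Write $g(\theta)=1+\varepsilon$, so that $\gamma=\varepsilon+\ind_{[1/2,1)}$, and normalize $w$ by $w(x)=1$. The second relation in \eqref{id12} gives
\begin{equation}\label{eps}
\varepsilon\,(\e^{n(1-x)}-1)\ge n\e^{n/4},\qquad\text{with equality if }x\le1/2 .
\end{equation}
If $x\ge1/2$, then $\varepsilon\ge\e^{-n/4}$, and \eqref{id3} gives
\[
\varepsilon\int_0^{1/2}y\,\e^{(n-K)(1/2-y)}\dd y\le\frac{1+\varepsilon}n\le\frac{2\varepsilon\e^{n/4}}n .
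\]
This is false for large $n$, because the integral is asymptotic to $\e^{(n-K)/2}/n^2$. If $x<1/2$, then \eqref{eps} and \eqref{id3} give
\[
\gamma(x)=\varepsilon\le2n\e^{n/4-n(1-x)},\qquad
Y(x)\ge\int_{1/2}^1(1-y)\e^{-n(y-x)}\dd y\ge\frac{\e^{-n(1/2-x)}}{4n}.
\]
So $Y(x)/\gamma(x)\ge\e^{n/4}/(8n^2)>2/K$. Since $\int Y\le Y(x)$, the strict inequality opposite to \eqref{crit} holds. This contradicts Proposition \ref{second} and proves the claim.

Let $G_-(a)$ and $G_+(a)$ be the minima of $g$ over $\theta\le-n$ and over $\theta\ge-n$. Both are concave, and hence continuous, in $a>0$. For $\theta\le-n$ the density is non-increasing, so $\pi(0)\ge1$ and $G_-(a)\ge a$. On the other hand, $\cJ(1,0)=a/(\e-1)+O(1)$ as $a\to\infty$. Thus $G_+(a)<G_-(a)$ for large $a$.

For small $a$ we use the formula
\[
[\cJ(\theta,x)-1]\int w=aw(0)+bw(1)-\int_{1/2}^1w ,
\]
with $w$ as in \eqref{Jtx}. If $\theta\ge-n$, then $w(y)\le w(1)\e^{n(1-y)}$, and the right-hand side is positive. If $x=0$ and $-\theta$ is large enough, then $bw(1)<\int_{1/2}^1w$. Thus $G_-(a)<1<G_+(a)$ for small $a$.

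Consequently $G_-(a)=G_+(a)$ for some $a>0$. Both minima are attained, and by the claim neither is attained at $-n$.
\end{proof}

We can now state and prove the main theorem.

\begin{thm}\label{main}
Assume Conditions \ref{CI}--\ref{CC}, and let $L\Delta\to DK$ with $0\le K<\infty$.

{\rm(1)} The least expenses satisfy
\[
\lim_{L\to\infty}J^*(L,\Delta)=G(K)=\min_{\theta\in\mathbb R,\ 0\le x\le1}\cJ(\theta,x).
\]
Let $\theta$ minimize $g$, and put $\rho_1=1+D\theta/L$. It is asymptotically optimal to use the load $\rho_1+\Delta$ for releases starting at levels not exceeding $x(\theta)L$, and the load $\rho_1$ for the other normal releases.

{\rm(2)} The minimum point $\theta^*$ of $g$ is unique in each of the following cases:
\begin{itemize}
\item[(i)] $K=0$;
\item[(ii)] $c$ is convex;
\item[(iii)] $c$ is non-increasing, and $j_2$ lies outside an at most countable set determined by $j_1$, $\rho_2$, $D$, $K$ and $c$.
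\end{itemize}

{\rm(3)} If $\theta^*$ is unique, then every asymptotically optimal sequence of policies satisfies $L(\rho_1-1)\to D\theta^*$ and
\begin{equation}\label{uniq}
\lim_{L\to\infty}\limsup_{t\to\infty}
\av{\chi_0\left|L(\rho-1)-Du_{\theta^*}\Big(\frac{X\wedge L}{L}\Big)\right|}=0 .
\end{equation}

{\rm(4)} For every $K>0$, and for any input and output satisfying Conditions \ref{CI} and \ref{CO}, there are positive non-increasing costs and $j_1,j_2>0$ for which two asymptotically optimal sequences of policies have different limits of $L(\rho_1-1)$.
\end{thm}

\begin{proof}
(1) Given any sequence of policies, choose long horizons with $|J_t-J|\le1/L$. By Theorem \ref{limit} and Proposition \ref{fixed}, every finite limit point of $J$ has the form $\cJ[u]\ge g(\theta)\ge G(K)$. Hence $\liminf J^*(L,\Delta)\ge G(K)$.

For the policy with two loads, $L(\rho_1-1)$ is bounded, so Theorem \ref{limit} applies. The load is determined by the level $X(t_k)$ at the start of the release. By Lemma \ref{slow}, every limit measure $\eta$ has $z=\theta+K$ almost surely on $\{y<x(\theta)\}$ and $z=\theta$ almost surely on $\{y>x(\theta)\}$. Thus $u=u_\theta$ almost everywhere, and $J\to G(K)$.

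(2) This follows from Lemmas \ref{convex} and \ref{mono}.

(3) Let $J\to G(K)$. Choose long horizons for which $J_t\le J+1/L$ and the average in \eqref{uniq} is within $1/L$ of its upper limit in $t$. Along any subsequence provided by Theorem \ref{limit} we have $\cJ[u]\le G(K)$. By Proposition \ref{fixed}, $\theta=\theta^*$ and $u=u_{\theta^*}$ almost everywhere. So the conditional mean of $z$ given $y$ is an end point of the interval $[\theta^*,\theta^*+K]$ in which $z$ lies. Therefore $z=u_{\theta^*}(y)$ almost surely under $\eta$. The function $|z-u_{\theta^*}(y)|$ is continuous $\eta$-almost everywhere, and the measures $\eta_L$ have uniformly bounded supports. Hence its integral with respect to $\eta_L$ tends to zero, which is \eqref{uniq}.

(4) Take the profile of Lemma \ref{two} with $c_0=1$, find $j_1$ and $j_2$ from \eqref{ab}, and apply (1) to both minimum points.
\end{proof}

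The first part of the next corollary decides which of the three forms of the solution in \cite[Theorem 6.4]{A09} occurs. It replaces the necessary condition of \cite[Corollary 6.5]{A09} by a criterion. The second part covers unrestricted dependence of the load on the level.

\begin{cor}\label{cor}
{\rm(a)} If $K=0$, then $\theta^*$ is positive, zero or negative together with
\[
D\Big(j_1-j_2\frac{\rho_2}{1-\rho_2}\Big)+\int_0^1(1-2y)c(y)\,\dd y .
\]

{\rm(b)} The function $G(K)$ decreases strictly and tends to $\operatorname{ess\,inf}c$ as $K\to\infty$. If $L\Delta\to\infty$ and $\min_ic_i\to\operatorname{ess\,inf}c$, then $J^*(L,\Delta)\to\operatorname{ess\,inf}c$.
\end{cor}

\begin{proof}
(a) By Lemma \ref{convex}, $\theta^*$ has the sign of $-g'(0)$. For $\theta=K=0$, integration by parts and \eqref{hjb} give $g'(0)=\int v=(b-a)/2+\int(y-\frac12)c(y)\,\dd y$.

(b) Let $K'>K$. An optimal function $u_\theta$ for the width $K$ is admissible for the band $[\theta,\theta+K']$. It never takes the value $\theta+K'$, so by Proposition \ref{fixed} it is not optimal there. Next, $G(K)\ge\operatorname{ess\,inf}c$, while $\cJ(-K/2,x)\to c(x)$ as $K\to\infty$ at every continuity point $x\in(0,1)$. Finally, if $L\Delta\to\infty$, then for each $K$ and all large $L$ we have $\min_ic_i\le J^*(L,\Delta)\le J^*(L,DK/L)$.
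\end{proof}

\section{Example of linear costs}\label{S6}

As in \cite[Section 7]{A09}, let
\begin{equation}\label{lin}
c_i=\underline c+(\overline c-\underline c)\frac{L-i}{L-1},\qquad \overline c>\underline c>0 .
\end{equation}
The profile is convex, so the solution is unique for every $K$. For $K=0$, Corollary \ref{cor}(a) shows that the load $1$ is asymptotically optimal exactly when
\[
j_2\frac{\rho_2}{1-\rho_2}=j_1+\frac{\overline c-\underline c}{6D}.
\]
The data of the numerical example in \cite{A09} are $j_1=1$, $\rho_2=D=1/2$ and $\overline c-\underline c=1$. They give $j_2=4/3$, in agreement with the value $1.34$ computed there.

For wider bands the least expenses tend to $\underline c$. For compound Poisson input with light tails, the rate can be found exactly.

\begin{thm}\label{wide}
Assume Condition \ref{CO}, \eqref{lin} and $j_1,j_2>0$. Let $N$ be a compound Poisson process with respect to $(\mathcal F_t)$, with batch size $\varsigma$ and batch rate $\lambda=1/\E\varsigma$. Suppose that $\E\e^{s_0\varsigma}<\infty$ and $\sup_{\rho,L}\int\e^{s_0x}\,\dd B_1(x,\rho,L)<\infty$ for some $s_0>0$. If $\Delta\to0$ and $\Lambda=L\Delta\to\infty$, then
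\[
J^*(L,\Delta)=\underline c+2D(\overline c-\underline c)\frac{\log\Lambda}{\Lambda}\,[1+o(1)] .
\]
\end{thm}

\begin{proof}
Divide time into \emph{steps}, each of which is a release or an empty period. Let $\Xi$ be the change of the level during a step. Given the past, $\Xi$ is distributed as $\varsigma$ for an empty period. For a release with load $\rho$ we have $\Xi\ge-1$ and $\E\Xi=\rho-1$. For normal releases $\Xi$ has a uniformly bounded exponential moment, and $\E\Xi^2\to2D$ as $\rho\to1$ and $L\to\infty$. Hence, when $s$ and $\rho-1$ are $O(\Delta)$,
\begin{equation}\label{mgf}
\E\e^{s\Xi}-1=s(\rho-1)+[D+o(1)]s^2 .
\end{equation}

The \emph{drift} of a function $F$ in a step is the conditional mean of the increment of $F(X)$. If $F$ is Lipschitz on $[0,\infty)$, the sum of its drifts over the steps started by time $t$ has mean $o(t)$ for fixed $L$. Indeed, the increments telescope, and the level at the end of the last step has mean $o(t)$ by Lemma \ref{basic}(b) and (c).

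For each $L$ we choose the horizon so that $|J_t-J|$, and all the terms below that vanish as $t\to\infty$, are less than $L^{-3}$. These terms do not affect the estimates, and we omit them. The mean numbers of empty periods and of emergency releases per unit time are then $\lambda p_1$ and $p_2/\rho_2$. Write $\Sigma[h(i)]$ for $t^{-1}$ times the mean of the sum of $h(X(t_k))$ over the normal releases started by time $t$.

During a normal release starting at level $i$, the integral of $(L-X)^+$ has conditional mean $\rho(L-i)+O(1)$. So, if the normal loads tend to $1$ uniformly and $p_1+p_2\to0$, then $\Sigma[1]\to1$ and
\begin{equation}\label{cost}
J-\underline c=\sum_{k=1}^2(j_kL-\underline c)p_k
+\frac{\overline c-\underline c}{L}\Big([1+o(1)]\,\Sigma[L-i]+O(1)\Big).
\end{equation}
Fix $\varepsilon\in(0,1/2)$. Below, the constants $A$ may depend on $\varepsilon$, and $L$ is large.

\smallskip
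\emph{Upper bound.} Put
\[
\alpha=\frac{(1-2\varepsilon)\Delta}{D},\qquad \beta=\frac{\varepsilon\Delta}{2D},\qquad
n=L-\Big\lceil\frac{2\log\Lambda}{\alpha}\Big\rceil .
\]
Then $n/L\to1$. Use the load $1+\varepsilon\Delta$ at levels $i\le n$ and the load $1-(1-\varepsilon)\Delta$ at levels $n<i\le L$. Let $F(z)=\e^{\alpha(z-n)}+\e^{\beta(n-z)}$ for $z\le L$, and continue $F$ along its tangent for $z>L$. By convexity, $F$ nowhere exceeds the sum of the two exponentials.

By \eqref{mgf}, the first exponential has nonpositive drift at levels $n<i\le L$, and drift at most $A\Delta^2$ at levels $1\le i\le n$. The second has drift at most $A\Delta^2$ at levels $n<i\le L$, and at most $-\Delta^2\e^{\beta(n-i)}/A$ at levels $1\le i\le n$. So the drift of $F$ in every normal release is at most $\Delta^2(A-\e^{\beta(n-i)}/A)$. In an emergency release it equals
\[
-(1-\rho_2)F'(L)\le-(1-\rho_2)(\alpha\Lambda^2-\beta)\le-\Delta\Lambda^2/A .
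\]
In an empty period it is at most $\E\e^{\alpha\varsigma}-1-\e^{\beta n}(1-\e^{-\beta})\le-\Delta\Lambda^2/A$, because $\e^{\beta n}\ge\Lambda^2$. Summing the drifts, we get
\[
\Delta^2\,\Sigma[\e^{\beta(n-i)}]+\Delta\Lambda^2(p_1+p_2)\le A\Delta^2 .
\]
Hence $L(p_1+p_2)\le A/\Lambda$ and $\Sigma[L-i]\le(L-n)\Sigma[1]+A/\Delta$. By \eqref{cost},
\[
J-\underline c\le\frac{2D(\overline c-\underline c)}{1-2\varepsilon}\,\frac{\log\Lambda}{\Lambda}\,[1+o(1)] .
\]

\smallskip
\emph{Lower bound.} It suffices to consider policies with $J-\underline c\le A\Lambda^{-1}\log\Lambda$. Since $c_i\ge\underline c$, they satisfy
\begin{equation}\label{small}
p_1+p_2\le A\Delta\Lambda^{-2}\log\Lambda=o(\Delta).
\end{equation}
Summing the drifts of $F(z)=z$ shows that the mean load of the normal releases is $1+o(\Delta)$. This mean lies in the band, so every load in the band satisfies $|\rho-1|\le[1+o(1)]\Delta$.

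Now put $\alpha=(1+\varepsilon)\Delta/D$, and let $F$ be a convex function with $F'(z)=\min(\e^{\alpha(z-L)},2)$. For fixed $T$, large $L$ and $1\le i\le L$, we have $F''\ge\alpha\e^{-\alpha}F'(i)$ on $[i-1,i+T]$. Therefore
\[
F(i+\Xi)-F(i)\ge F'(i)\big[\Xi+\tfrac12\alpha\e^{-\alpha}\,\Xi^2\ind\{\Xi\le T\}\big].
\]
If $T$ is large enough, the drift in a normal release is thus at least $\frac12\varepsilon\Delta\e^{-\alpha(L-i)}$. The drift is at least $-2$ in an emergency release, and it is nonnegative in an empty period. Summing the drifts and using \eqref{small}, we obtain
\[
\Sigma[\e^{-\alpha(L-i)}]\le A\Lambda^{-2}\log\Lambda .
\]
As $\Sigma[1]\to1$, Jensen's inequality gives $\alpha\Sigma[L-i]\ge[2+o(1)]\log\Lambda$. By \eqref{cost},
\[
J-\underline c\ge\frac{2D(\overline c-\underline c)}{1+\varepsilon}\,\frac{\log\Lambda}{\Lambda}\,[1+o(1)] .
\]
Letting $\varepsilon\to0$ in the two bounds completes the proof.
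\end{proof}

\end{document}
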